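# HOW MUCH MEMORY DOES LEARNING IN GAMES REQUIRE?

Claude

*Autonomous unpublished manuscript*

Sanchirico (1996) proves that feedback and best response entropy lead play almost surely into a minimal inclusive set, provided recent history is long enough. His payoff-independent requirement is one period for each action profile, or $m^n$ periods when $n$ players have $m$ actions each. This paper obtains the same conclusion from $n\lfloor m^2/4\rfloor+\lceil m/2\rceil$ periods, and shows that this is optimal up to a factor tending to one with $n$, uniformly in $m$. With two players the exact worst-case requirement is $\max\{2,m-1\}$. If players may recombine actions observed at different dates, as in Hurkens (1995), then $m+1$ periods suffice however many players there are, and $m-1$ periods do not.

KEYWORDS: Learning in Games, Bounded Memory, Curb Sets

A theory of learning explains coordination by appeal to experience, and so it should say how much experience the players must keep in view. Two well-known models, due to Hurkens (1995) and Sanchirico (1996), give convergence of actual play in every finite game. In both, play settles in a *minimal inclusive set*, or minimal curb set (Basu and Weibull (1991)): a product set that contains the best responses to all beliefs on itself and is minimal with that property. Both models require a sufficiently long memory. This paper asks how long.

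GAME 1, a larger version of Sanchirico's Game 2, shows why memory matters.

| | 1 | 2 | 3 | Out |
|---|---|---|---|---|
| **1** | 0, 5 | 0, 0 | 5, 0 | 0, 2 |
| **2** | 5, 0 | 0, 5 | 0, 0 | 0, 2 |
| **3** | 0, 0 | 5, 0 | 0, 5 | 0, 2 |
| **Out** | 2, 0 | 2, 0 | 2, 0 | 5, 5 |

GAME 1

The only minimal inclusive set is {(Out, Out)}. Out is optimal against the uniform belief on the three numbered actions, but against no belief on two of them. Players who respond only to the last two periods can therefore circle among the numbered actions forever. Three periods are enough to escape. Sanchirico's payoff-independent bound asks for sixteen.

The usual argument adds one best response after another to the players' memory until the remembered set is closed. It needs a long memory because nothing may be forgotten along the way. Suppose, however, that everything remembered is a best response to some belief about what is remembered. Then an item about to be forgotten can be played again. Such a memory can be *rehearsed* indefinitely, and its redundant entries can be exchanged for useful ones. The problem thus splits in two. We must reach a memory that can be rehearsed, and we must find how few entries it needs.

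Write $m_i$ for the number of actions of player $i$, and $m$ for the largest $m_i$. The results are as follows.

| Setting | Sufficient memory | Memory needed in some game with at most $m$ actions per player |
|---|---|---|
| Sanchirico's model, $n$ players | $\sum_i\lfloor m_i^2/4\rfloor+\lceil m/2\rceil$ | $\big(n-O(\sqrt{n\ln n})\big)\lfloor m^2/4\rfloor$ |
| Two players | $\max\{2,m-1\}$ | $\max\{2,m-1\}$ |
| Recombination across dates | $m+1$ | $m$ if $n\ge m+3$; $m+1$ if $m=2$, $n\ge4$ |

The closest earlier results are the two already named. Sanchirico's Theorem 3 offers a choice. One may assume feedback on all inclusive sets and a memory of at least $s(G)$, the "size" of the game, which is defined from its best response chains. Or one may assume feedback on the minimal inclusive sets alone and a memory of at least $\prod_i m_i$. We shall see that the weaker halves of these hypotheses suffice together, and that $s(G)$ is the exact threshold. That step is short. The main work lies in determining how large $s(G)$ can be.

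Hurkens' players remember which actions each opponent has used, and may combine actions taken at different dates. The memory used in his proof is of the order of $\sum_i m_i$.¹ The third row of the table removes the dependence on the number of players. The lower bounds show that without recombination no bound of order $\sum_i m_i$ is possible once there are three players.

Other processes that select minimal curb sets are studied by Young (1998) and Aurell and Karreskog (2020), and Kets and Voorneveld (2008) give a counterpart of Hurkens' theorem for prep sets. For Boolean networks, Gadouleau, Paulevé and Riva (2024) likewise distinguish remembered configurations from their recombinations, but allow memory to be unbounded.

Section 1 states the model. Section 2 bounds the size of a game, and Section 3 derives the convergence theorem and its converse. Section 4 gives the lower bounds, the longest of which is proved in the Appendix. Section 5 concludes.

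## 1. FRAMEWORK AND ASSUMPTIONS

Let $G$ be a game with $n\ge2$ players, finite action sets $A_i$ and payoffs $\pi_i$. Put $A=\prod_iA_i$, $m_i=|A_i|$ and $m=\max_i m_i$, and assume $m\ge2$. For nonempty $S\subseteq A$, let $S_i$ and $S_{-i}$ be its projections on $A_i$ and $A_{-i}$. Its *hull* is $[S]=\prod_iS_i$.

Let $\beta_i(S)$ be the set of $i$'s best responses to beliefs, possibly correlated, that are supported on $S_{-i}$. Put $\beta(S)=\prod_i\beta_i(S)$. This is a nonempty product set, and it is monotone in $S$. A nonempty product set $I$ is *inclusive* if $\beta(I)\subseteq I$. Let $M$ be the union of the minimal inclusive sets. Every inclusive set meets $M$.

The probabilistic model is Sanchirico's. A measure $P$ governs a sequence $(\theta^t,a^t)_{t\ge1}$ of type profiles and action profiles. A type is a hierarchy of beliefs about current play, and $K_i$ is the set of $i$'s types consistent with common knowledge of rationality. For a product set $E$, let $\mathrm{Sal}(E)$ be the set of type profiles at which $E$ is *salient*, in the sense of his Definition 2. Let $\Gamma$ be a family of product sets and $\rho$ a positive integer. The *window* of a finite sequence of profiles is the set of its last $\rho$ terms, or of all its terms if there are fewer.

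ASSUMPTION 0: Almost surely, for all $i$ and $t$, $\theta_i^t\in K_i$ and $a_i^t$ is a best response to the first-order belief of $\theta_i^t$.

ASSUMPTION 1($\Gamma$): Each $E\in\Gamma$ has a summable sequence $\eta_k\ge0$ such that, for $1\le k\le t-2$,

$$P\big(\theta^t\in\mathrm{Sal}(E)\mid a^{t-1},\dots,a^{t-k}\in E,\ a^{t-k-1}\notin E\big)\ge1-\eta_k$$

whenever the conditioning event has positive probability.

ASSUMPTION 2($\rho$): There is $\varepsilon>0$ such that, after any nonempty history of actions that has positive probability and window $W$, each profile in $\beta(W)$ is played next with probability at least $\varepsilon$.

Recombination is expressed by a stronger form of the last assumption.

ASSUMPTION 2\*($\rho$): ASSUMPTION 2($\rho$) holds with $\beta([W])$ in place of $\beta(W)$.

The two forms coincide when $n=2$. Say that $P$ *converges* if, almost surely, some minimal inclusive set contains $a^t$ for all large $t$.

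We use only three facts about types.

* **(T1)** Under ASSUMPTION 0, if $I$ is inclusive then $P(\theta^t\in\mathrm{Sal}(I),\ a^t\notin I)=0$. This is Sanchirico's Lemma 1.
* **(T2)** If each player $i$'s first-order belief is supported on $E_{-i}$, then $E$ is salient. This is the first clause of the definition of salience.
* **(T3)** If $R$ is a product set with $R\subseteq\beta(R)$, every belief on $R_{-i}$ is the first-order belief of some type in $K_i$. This is the standard link between correlated rationalizability and common knowledge of rationality (Tan and Werlang (1988)).

DEFINITION 1: A *$\rho$-chain* is a finite sequence of profiles in which each term after the first lies in $\beta(W)$, where $W$ is the window of the preceding terms. The *size* $s(G)$ is the least $\rho\ge1$ such that from every profile some $\rho$-chain leads to $M$. *Starred $\rho$-chains* and $s^*(G)$ are defined in the same way with $\beta([W])$.

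By monotonicity, a chain ending at a profile can be joined to a chain starting there. We use this without further comment.

REMARK 1: Sanchirico defines size by chains that leave a *plateau*, the part of a nonminimal inclusive set $I$ lying in no smaller inclusive set. The definitions agree whenever there is a nonempty plateau. Indeed, a chain starting in $I$ stays in $I$, so on leaving the plateau it enters a smaller inclusive set, and repetition leads to $M$. Conversely, a nonempty intersection of inclusive sets is inclusive. A minimal inclusive set that meets $I$ therefore lies in $I$, so a chain that reaches $M$ has left the plateau.

Finally, fix a selection $f(a)\in\beta(\{a\})$. Iterating $f$ gives a 1-chain from any profile to a *cycle*, that is, a periodic sequence $c^0,c^1,\dots$ with $c^{t+1}=f(c^t)$. The hull $H$ of a cycle satisfies $H\subseteq\beta(H)$, because $\beta(H)$ is a product set containing every $c^t$.

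## 2. INTERMEDIATE RESULTS

### 2.1 Witnesses, Rehearsal and General Games

Call $S$ a *witness* for $x\in A_i$ if $x\in\beta_i(S)$. One action may need $m_i-1$ profiles to witness it. The first lemma shows that a large minimal witness necessarily serves many other actions as well. Its proof is the support reduction familiar from matrix games (Shapley and Snow (1950)).

LEMMA 1: *If $S$ is a minimal witness for $x\in A_i$ and $|S|=k\ge2$, then $|\beta_i(S)|\ge k+1$. In particular, minimal witnesses have at most $m_i-1$ elements when $m_i\ge2$.*

Proof: Put $Y=\beta_i(S)$, and let $x$ be optimal against the distribution $\psi$ on $S$. By minimality $x$ is optimal against no single member of $S$, so there is $y_0\in Y\setminus\{x\}$. For $v\in\mathbb R^S$ write

$$\delta_y(v)=\sum_{a\in S}v_a\big(\pi_i(x,a_{-i})-\pi_i(y,a_{-i})\big).$$

Suppose $|Y|\le k$. The equations $\sum_av_a=0$ and $\delta_y(v)=0$, $y\in Y\setminus\{x,y_0\}$, number fewer than $k$. They have a nonzero solution $v$, whose sign we choose so that $\delta_{y_0}(v)\ge0$.

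Take the largest $\lambda$ with $\psi+\lambda v\ge0$. Then $\psi+\lambda v$ is a distribution on a proper subset of $S$, against which $x$ does at least as well as every member of $Y$. Some member of $Y$ is optimal against it, and hence so is $x$. This contradicts minimality. ∎

LEMMA 2 [Compression]: *Let $o\in W\subseteq A$ and $y=|\beta_i(W)|$. There is $S\subseteq W$ with $|S|\le\lfloor y^2/4\rfloor$ and $\beta_i(S\cup\{o\})=\beta_i(W)$.*

Proof: Choose within $W$ a minimal witness for each action in $\beta_i(W)$, and let $k$ be the largest of their sizes. If $k=1$, the profile $o$ witnesses one action, and the others need at most $y-1\le\lfloor y^2/4\rfloor$ profiles. If $k\ge2$, a witness of size $k$ serves at least $k+1$ actions by LEMMA 1. Adding the witnesses of the remaining actions gives at most

$$k+k(y-k-1)=k(y-k)\le\lfloor y^2/4\rfloor$$

profiles. ∎

Call a nonempty set $W$ *self-supporting* if $W\subseteq\beta(W)$. Say that a chain *holds* $W$ if its window contains $W$.

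LEMMA 3 [Rehearsal]: *Suppose a $\rho$-chain holds a self-supporting set $W$. If $T\subseteq\beta(W)$ and $|W\cup T|\le\rho$, then $W\cup T$ is self-supporting and some extension of the chain holds it.*

Proof: Self-support follows from monotonicity. By induction it is enough to add one profile $z\notin W$, so that $|W|<\rho$. If the chain has fewer than $\rho$ terms, append $z$.

Otherwise mark one occurrence of each member of $W$ among the last $\rho$ terms. At least one of these terms is unmarked. As long as the oldest is marked, append a copy of it and move the mark to the copy. This is allowed because $W\subseteq\beta(W)$. After fewer than $\rho$ such steps the oldest term is unmarked, and we append $z$. ∎

THEOREM 1 [Size of General Games]: *$s(G)\le\sum_i\lfloor m_i^2/4\rfloor+\lceil m/2\rceil$.*

Proof: Let $\rho$ be the right-hand side. It suffices to reach $M$ from a point $c^0$ of a cycle, say of period $L$.

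*Step 1: Reaching a self-supporting set.* Begin with the one-term chain $c^0$, and let $W$ denote the set of terms used so far. Then $c^1\in\beta(W)$. For $t=1,\dots,L-1$ in turn, append $c^t$ if $c^{t+1}\notin\beta(W)$, and otherwise do nothing. Inductively, $c^t\in\beta(W)$ before stage $t$ and $c^{t+1}\in\beta(W)$ after it.

Each addition strictly increases $\sum_i|\beta_i(W)|$. The sequence therefore has at most $1+\sum_i(m_i-1)\le\rho$ terms, so nothing is forgotten and it is a $\rho$-chain. At the end $\beta(W)$ contains every appended term and also $c^L=c^0$. Thus $W$ is self-supporting.

*Step 2: Enlarging its best responses.* Suppose the chain holds a self-supporting set $W$, and put $X=\beta(W)$. Fix $o\in W$ and apply LEMMA 2 to each player. This gives $W'\subseteq W$ with

$$\beta(W')=X,\qquad |W'|\le1+\sum_j\lfloor|X_j|^2/4\rfloor.$$

The set $W'$ is self-supporting and is held by the chain.

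If $X$ is not inclusive, choose $i$ and $x\in\beta_i(X)\setminus X_i$, and let $T\subseteq X$ be a minimal witness for $x$. Then $|X_i|\le m_i-1$, and $|T|\le m_i-1$ by LEMMA 1. Since $\lfloor m_i^2/4\rfloor-\lfloor(m_i-1)^2/4\rfloor=\lfloor m_i/2\rfloor$,

$$|W'\cup T|\le1+\sum_j\lfloor m_j^2/4\rfloor-\lfloor m_i/2\rfloor+(m_i-1)\le\rho.$$

By LEMMA 3, an extension of the chain holds the self-supporting set $W'\cup T$, and $\beta(W'\cup T)$ strictly contains $X$.

After finitely many repetitions $X$ is inclusive. It then contains a point of $M$, which may be appended. ∎

### 2.2 Recombination, Scheduling and the Number of Players

In a starred chain only the hull of the window matters. All players can then rehearse their actions simultaneously, and a self-supporting hull needs only one period for each action of the largest player.

LEMMA 4 [Simultaneous Rehearsal]: *Suppose the window of a starred $\rho$-chain has a self-supporting hull. Suppose also that the chain and all its extensions lie in a product set $B$ with $|B_i|\le\rho$ for all $i$. Then some extension reaches $M$.*

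Proof: Let $X$ be the hull, and suppose $x\in\beta_i(X)\setminus X_i$. Since $x$ can be played next, $X_i\cup\{x\}\subseteq B_i$, and so $|X_i|<\rho$.

If the chain has fewer than $\rho$ terms, append a profile in $\{x\}\times X_{-i}$. Otherwise some action of $i$ occurs twice in the last $\rho$ terms. Replaying the oldest of those terms is allowed, because $X\subseteq\beta(X)$, and it permutes them cyclically. Do so until $i$'s action in the oldest term is one that occurs at least twice. Then append that term with $i$'s action replaced by $x$.

In either case the new hull $X'$ is $X$ with $x$ added to its $i$th factor, and $X'\subseteq\beta(X)\subseteq\beta(X')$. Repeat until $\beta(X)=X$, and append a point of $X\cap M$. ∎

It remains to reach a self-supporting hull. Step 1 of THEOREM 1 will not do, since its length grows with $n$. Instead we remember an arc of the cycle whose front advances twice as fast as its rear. The arc eventually covers the cycle. Each player keeps up with it by taking the least recently used of the actions required of her, a rule borrowed from the paging of computer memory.

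LEMMA 5 [Scheduling]: *Let $R^0,R^1,\dots$ be nonempty subsets of a set with at most $m$ elements, with $|R^0|=1$ and $|R^{t+1}\setminus R^t|\le1$. There are $x^t\in R^t$ such that, for every $t$, all members of $R^t$ occur among the last $m$ terms of $x^0,\dots,x^t$.*

Proof: We maintain a final segment $D^t$ of $x^0,\dots,x^t$ that contains $R^t$ and has no repetitions. Such a segment has length at most $m$. The case $t=0$ is immediate.

At most one member of $R^{t+1}$ is missing from $D^t$. If one is, call it $x^{t+1}$ and append it to $D^t$. If none is, let $x^{t+1}$ be the member of $R^{t+1}$ that comes first in $D^t$. Delete that occurrence and everything before it from $D^t$, and append $x^{t+1}$. In both cases the result is a suitable $D^{t+1}$. ∎

THEOREM 2 [Size under Recombination]: *$s^*(G)\le m+1$.*

Proof: Let $c^0,c^1,\dots$ be a cycle with hull $H$, and define

$$R^t=\big[\{c^j:\lceil t/2\rceil\le j\le t\}\big].$$

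For each player $i$ the sets $R_i^t$ satisfy the hypotheses of LEMMA 5. We obtain profiles $a^t\in R^t$, with $a^0=c^0$, such that the hull of the last $m$ profiles up to date $t$ contains $R^t$.

Let $V^t$ be the hull of the last $m+1$ profiles up to date $t$. It contains $R^t$ and, if $t\ge1$, also $R^{t-1}$. So it contains $c^j$ for $\lceil(t-1)/2\rceil\le j\le t$. It follows that $\beta(V^t)$ contains $c^j$ for $\lceil(t+1)/2\rceil\le j\le t+1$. Being a product set, it contains $R^{t+1}$, and hence $a^{t+1}$.

Thus $a^0,\dots,a^t$ is a starred $(m+1)$-chain for every $t$. For large $t$ we have $H=R^t\subseteq V^t\subseteq H$. Since $H$ is self-supporting, LEMMA 4 applies with $B=A$. ∎

### 2.3 Delays and Two-Player Games

With two players we can do better, for two reasons. It is enough that one player take an action from a minimal inclusive set. Moreover, play carries two interleaved sequences of best responses, and one can be delayed until the two cover opposite halves of a cycle.

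THEOREM 3 [Size of Two-Player Games]: *If $n=2$, then $s(G)\le\max\{2,m-1\}$.*

Proof: Put $\rho=\max\{2,m-1\}$, and recall that chains and starred chains now coincide. Suppose no $\rho$-chain from some profile $a$ reaches $M$. Call a profile *reachable* if it lies on a $\rho$-chain from $a$.

*Step 1: Reachable profiles lie in $B=(A_1\setminus M_1)\times(A_2\setminus M_2)$.* Suppose $a'$ is reachable and, say, $a'_1\in I_1$ for a minimal inclusive set $I$. Take $a''\in\beta(\{a'\})$ and $x\in\beta_1(\{a''\})$. Then $a''_2\in I_2$ and $x\in I_1$. So $a',a'',(x,a''_2)$ is a 2-chain ending in $I$, a contradiction. Note that $|B_i|\le m-1\le\rho$.

*Step 2: Separating the two sequences.* Regard $A_1$ and $A_2$ as disjoint, and let $\varphi$ assign to each action a best response of the opponent. Put $z_0=a_1$ and $z_{p+1}=\varphi(z_p)$. This sequence eventually has least period $2k$, with $k$ recurring actions for each player. These actions form a self-supporting product set $H$.

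For $p,q$ of opposite parity, let $\langle p,q\rangle$ be the profile made up of $z_p$ and $z_q$. The sequence $a,(\varphi(a_2),z_1),\langle1,2\rangle$ is a 2-chain, and $\langle p,q\rangle$ may always be followed by $\langle p+1,q+1\rangle$. Hence $\langle p,p+1\rangle$ is reachable for all $p\ge1$. In particular $H\subseteq B$ and $k\le\rho$.

If $\rho\ge3$, then

$$\langle p,q\rangle,\quad\langle p+1,q+1\rangle,\quad\langle p+2,q+2\rangle,\quad\langle p+1,q+3\rangle$$

is a $\rho$-chain, and it increases the difference of the indices by two. Let $d$ be whichever of $k-1$ and $k$ is odd. If $\rho=2$, then $d=1$. So in every case $\langle p,p+d\rangle$ is reachable for all large $p$. From now on take $p$ large enough that, in addition, $z_p$ is a recurring action.

*Step 3: The case $k<\rho$.* The chain $\langle p+t,p+d+t\rangle$, $t=0,\dots,k$, has at most $\rho$ terms and uses every index from $p$ to $p+2k-1$. Its window therefore has hull $H$. By Step 1 its extensions lie in $B$. LEMMA 4 then gives an extension that reaches $M$, a contradiction.

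*Step 4: The case $k=\rho$.* Now $H=B$. The $k$ terms $\langle p+t,p+d+t\rangle$, $t=0,\dots,k-1$, use every index from $p$ to $p+2k-2$. They thus display all of $H_i$, where $i$ is the player to whom $z_p$ belongs. Every action in $\beta_j(H)$, $j\ne i$, can be played next, and so lies in $B_j=H_j$. Taking $p$ of each parity shows that $H$ is inclusive. This is impossible, since $H$ does not meet $M$. ∎

## 3. CONVERGENCE AND ITS CONVERSE

Entropy ensures that available chains are eventually followed, and feedback ensures that a set entered often enough is eventually never left. Since chains can be joined, play need not be absorbed anywhere on its way to $M$. Feedback is therefore needed only on the minimal inclusive sets.

THEOREM 4 [Convergence]: *Let $\Gamma$ contain the minimal inclusive sets of $G$, and let $P$ satisfy ASSUMPTIONS 0 and 1($\Gamma$). Then $P$ converges in each of the following cases:*

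1. *ASSUMPTION 2($\rho$) holds with $\rho\ge\sum_i\lfloor m_i^2/4\rfloor+\lceil m/2\rceil$.*
2. *There are two players, and ASSUMPTION 2($\rho$) holds with $\rho\ge\max\{2,m-1\}$.*
3. *ASSUMPTION 2\*($\rho$) holds with $\rho\ge m+1$.*

*More precisely, ASSUMPTIONS 0, 1($\Gamma$) and 2($\rho$) imply convergence in $G$ if and only if $\rho\ge s(G)$. The same is true of ASSUMPTION 2\*($\rho$) and $s^*(G)$.*

Proof: By THEOREMS 1–3 it suffices to prove the last two statements. We treat the unstarred case. For the starred case, replace each window by its hull.

*Step 1: Play visits $M$ infinitely often.* Let $\rho\ge s(G)$. Choose from each profile a $\rho$-chain to $M$, and let $L$ bound their lengths. If play follows such a chain, the actual window contains the window of the chain. So after any history $a^1,\dots,a^t$ of positive probability, play is in $M$ at one of the dates $t,\dots,t+L$ with probability at least $\varepsilon^L$. The probability of avoiding $M$ from $t$ through $t+jL$ is then at most $(1-\varepsilon^L)^j$. Hence, almost surely, some minimal inclusive set is visited infinitely often.

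*Step 2: Absorption.* This is the argument of Sanchirico's Theorem 1. Fix a minimal inclusive set $I$, and let $D_t$ be the event $\{a^t\notin I,\ a^{t+1}\in I\}$. Condition on $D_t$ and on $a^{t+1},\dots,a^{t+k}\in I$. The next profile is in $I$ with probability at least $1-\eta_k$, by ASSUMPTION 1 and (T1). The probability is also at least $\varepsilon$, because $f(a^{t+k})\in I$.

Given $D_t$, play therefore stays in $I$ forever with probability at least

$$\xi=\prod_{k\ge1}\max\{1-\eta_k,\varepsilon\}>0.$$

The events "$D_t$ occurs and play stays in $I$ thereafter" are disjoint, so $\sum_tP(D_t)\le1/\xi$. By the Borel–Cantelli lemma, $I$ is almost surely entered only finitely often. With Step 1 this gives convergence.

*Step 3: The converse.* Let $\rho<s(G)$. From some profile no $\rho$-chain reaches $M$. The same is then true of a point $o$ on the cycle to which $f$ leads from that profile.

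Let $R$ be the hull of the union of all self-supporting product sets. Then $R\subseteq\beta(R)$. By monotonicity $\beta(R)$ is self-supporting too, so $\beta(R)=R$. The set $R$ contains the cycle through $o$.

Put $a^1=o$, and draw each later profile uniformly from $\beta(W)$, where $W$ is the current window. Play stays in $R$. By (T3) we can choose $\theta_i^t\in K_i$, as a function of $W$ and $a_i^t$, with a first-order belief that is supported on $W_{-i}$ and makes $a_i^t$ optimal. At $t=1$, use the point belief given by the predecessor of $o$ on its cycle.

ASSUMPTION 0 holds, and ASSUMPTION 2($\rho$) holds with $\varepsilon=1/|A|$. By (T2), ASSUMPTION 1 holds for every product set, with $\eta_k=1$ for $k<\rho$ and $\eta_k=0$ otherwise. Yet play never enters $M$. ∎

REMARK 2 [Independent Beliefs]: LEMMA 4 and THEOREM 2 use only that $\beta$ is a monotone map from nonempty product sets to nonempty product sets. They remain true if beliefs must be independent across opponents and inclusive sets are defined accordingly, as curb sets. Hurkens' process is a finite Markov chain on histories of length $\rho$, in which the possible next profiles are exactly those in $\beta([W])$. A chain that reaches a minimal curb set can be continued inside it for $\rho$ periods, after which the process cannot leave. So his process converges almost surely to a minimal curb set whenever $\rho\ge m+1$. By THEOREM 3, $\rho\ge\max\{2,m-1\}$ suffices for two players.

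## 4. GAMES THAT REQUIRE A LONG MEMORY

Let $s(n,m)$ and $s^*(n,m)$ be the largest values of $s(G)$ and $s^*(G)$ over $n$-player games with at most $m$ actions per player. By THEOREM 4, these are the shortest memories that guarantee convergence throughout the class. Both are nondecreasing in $n$, since one may add a player with a single action.

THEOREM 5 [Sharpness]: *There is an absolute constant $C$ such that, for all $m\ge2$:*

1. *$s(n,m)\ge\big(n-C\sqrt{n\ln n}\big)\lfloor m^2/4\rfloor$ for $n\ge2$.*
2. *$s(2,m)=\max\{2,m-1\}$.*
3. *$s(3,m)>\frac12\lfloor m^2/4\rfloor$.*
4. *$s^*(n,m)\ge m$ for $n\ge m+3$, and $s^*(n,2)=3$ for $n\ge4$.*

Together with THEOREM 1 this gives the following.

COROLLARY 1: *The ratio $s(n,m)/(n\lfloor m^2/4\rfloor)$ tends to one as $n\to\infty$, uniformly in $m\ge2$. It lies between two positive absolute constants for all $n\ge3$ and $m\ge2$.*

The examples are built from one device, which generalizes the action Out of GAME 1.

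DEFINITION 2: Player $i$ has a *lock* on $D\subseteq A_{-i}$ if her actions and payoffs take the following form. Her actions are divided into *special* and *ordinary* ones, and the ordinary ones include $1,\dots,k$. Each special action $x$ has $k$ nonempty *keys* $Q(x,1),\dots,Q(x,k)\subseteq D$, and all her keys are pairwise disjoint.

* On $Q(x,l)$, ordinary action $l$ pays 1 and the other ordinary actions pay 0. Action $x$ pays $2/(2k-1)$ and the other special actions pay $-1$.
* On the rest of $D$, special actions pay $-1$. Ordinary actions have nonnegative payoffs, which are zero unless stated otherwise.

LEMMA 6: *If $i$ has a lock on $D$ and $S_{-i}\subseteq D$, then a special action $x$ belongs to $\beta_i(S)$ if and only if $S_{-i}$ meets every key of $x$.*

Proof: Against the uniform belief on one point from each key, $x$ earns $2/(2k-1)$ and every other action earns at most $1/k$. So $x$ is the unique best response.

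Now let a belief on $D$ miss a key of $x$, and let $p$ be the total probability of the other keys of $x$. If $p=0$, then $x$ earns $-1$ and is not optimal. If $p>0$, then $k\ge2$ and some ordinary action earns at least $p/(k-1)$. This exceeds $2p/(2k-1)$, which bounds the payoff of $x$. ∎

In each example there is a strict equilibrium $a^*$ that belongs to every inclusive set, so that $M=\{a^*\}$. Several examples use two further kinds of player.

* The *referee* chooses In or Out. In pays 0. Out pays 1 on a specified event and $-1$ off it. When she plays Out, every other player $i$ earns 1 from $a_i^*$ and 0 from any other action. At $a^*$ she plays Out and the event occurs. Thus $a^*$ is a strict equilibrium, and every inclusive set that allows Out contains $a^*$.
* There are $h\ge2$ *counters*, each with action set $\mathbb Z_m$. While the referee plays In, counter $j+1$ earns 1 for matching counter $j$, and counter 1 earns 1 for playing one more than counter $h$. Other choices earn 0. An inclusive set that allows In therefore allows every action of every counter.

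In games with a referee, locks are defined on the event that she plays In.

Proof of THEOREM 5: Part (1) is proved in the Appendix.

*Part (2).* THEOREM 3 gives the upper bound. For $m=2$, a 1-chain that starts off the diagonal of a pure coordination game stays off it.

For $m\ge3$, give each player $k=m-1$ ordinary actions and one special action, Out. Each has a lock on the opponent's ordinary actions. Column's $l$th key is Row's action $l$, and Row's $l$th key is Column's action $l-1$ modulo $k$. Against Out, Out pays 1 and all else pays 0.

An inclusive set that allows neither player Out would contain all ordinary actions, and then Out by LEMMA 6. One that allows Out to either player allows it to both. So $M=\{(\text{Out},\text{Out})\}$. By LEMMA 6, a $\rho$-chain from an ordinary profile never uses Out if $\rho<m-1$.

*Part (3).* We may assume $m\ge3$. Put $k=\lceil m/2\rceil$ and $r=\lfloor m/2\rfloor$. Players 1 and 2 each have $m-1$ ordinary actions, numbered modulo $m-1$, and the action Out.

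* Player 2 earns 1 for matching player 1 and 0 otherwise.
* Player 3 has $k$ ordinary and $r$ special actions, with a lock on the pairs of ordinary actions of the others. Her keys are $kr\le(m-1)^2$ distinct such pairs. If either opponent plays Out, her action 1 pays 1 and the rest pay 0.
* Player 1 has a lock on the event that player 2 does not play Out. His special action is Out. Its $r$ keys are the events that player 3 takes each of her special actions. Off the keys, ordinary action $a_2+1$ pays 1. If player 2 plays Out, then Out pays 1 and the rest pay 0.

The profile $a^*=(\text{Out},\text{Out},1)$ is a strict equilibrium, and it lies in every inclusive set that allows Out to either player. Suppose an inclusive set allows it to neither. Since $k\ge2$, player 3's best responses to point beliefs are ordinary, so the set contains one of her ordinary actions. It then contains all ordinary actions of players 1 and 2, hence all special actions of player 3, hence Out. This contradiction shows that $M=\{a^*\}$.

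Consider a $\rho$-chain from an ordinary profile to $a^*$. The first Out is played by player 1, say at date $t$. All $r$ special actions of player 3 occur at dates $t-\rho,\dots,t-1$. So all $kr$ of her keys occur at dates $t-2\rho,\dots,t-2$. Therefore $2\rho-1\ge kr=\lfloor m^2/4\rfloor$.

*Part (4).* Take a referee, two counters, and $m$ *examiners* indexed by $j\in\mathbb Z_m$. Examiner $j$ has a lock with $m-1$ ordinary actions and one special action, Pass. Her keys are the events that counter 1 plays $l$, for $l\ne j$. The referee's event is that all examiners pass, as they do at $a^*$.

An inclusive set that allows In allows all counter actions, hence every Pass, hence Out. So $M=\{a^*\}$. Start a starred $\rho$-chain with In and no Pass, and let $\rho<m$. Until Out is played, two examiners cannot pass at the same date, since that would require all $m$ actions of counter 1 in one window. No window then contains a Pass by every examiner, so Out is never played.

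For the last claim let $m=2$, and take a referee and three counters. The counters play a version of Jordan's (1993) three-person matching pennies. Let the referee's event be that they play $010$, as they do at $a^*$. Again $M=\{a^*\}$. While she plays In, the counters' unique best responses run through the cycle

$$000\to100\to110\to111\to011\to001\to000.$$

Consecutive points differ in one coordinate, so a consecutive pair is its own hull. Against any belief on such a pair, the referee's only best response is In, and the counters' best responses form the next pair. By induction, in a starred 2-chain starting on this cycle each term equals either the previous term or its successor. The chain never reaches $a^*$. So $s^*(4,2)\ge3$, and THEOREM 2 gives equality for all $n\ge4$. ∎

These examples, and the one in the Appendix, do not depend on payoff ties. Each comparison used is strict and ranges over a compact set of beliefs, so the bounds survive small perturbations of the payoffs.

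## 5. CONCLUSION

The memory needed for convergence depends on what the players may do with it. When entropy extends only to best responses to observed profiles, three or more players need on the order of $nm^2$ periods in the worst case. When it extends to recombinations of those profiles, about $m$ periods suffice for any number of players.

Three questions remain open. For $m\ge3$ and $n\ge m+3$ we have shown that $s^*(n,m)$ is either $m$ or $m+1$, but not which. For fixed $n\ge3$ we have found the order of $s(n,m)$, but not its leading constant. Finally, rehearsal saves memory by spending time, and it would be useful to know how much a short memory must slow convergence.

## 6. APPENDIX: PROOF OF THEOREM 5, PART (1)

The game below has many *workers*, each with $\lfloor m^2/4\rfloor$ keys. The argument of part (3) would show that all these keys must occur within $2\rho$ periods. To remove the factor of two, we make exit depend on a list of *tests*, any small fraction of which already requires nearly all the keys.

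Put $k=\lceil m/2\rceil$ and $r=\lfloor m/2\rfloor$, and define

$$d=\lceil2\ln(en)\rceil,\qquad g=\big\lceil\sqrt{n/d}\,\big\rceil,\qquad h=2+\lceil\log_2n\rceil,\qquad w=n-gd-h-1.$$

For all $n$ above an absolute constant we have $w>d$ and $g\le n$. For the remaining $n$ the claim is trivial once $C$ is large enough.

*Step 1: The tests.* A test is a vector $\tau\in\{1,\dots,r\}^w$. It *covers* the pairs $(i,\tau_i)$, $i=1,\dots,w$. We claim that there is a list of $gdr$ tests, repetitions allowed, in which any $dr$ entries together cover more than $(w-d)r$ pairs. The proof is the usual random construction of a disperser (see Sipser (1988)).

Draw all coordinates of all entries independently and uniformly. If the property fails, some set $U$ of $dr$ entries avoids some set $F$ of $dr$ pairs. Fix $U$ and $F$, and let $\nu_i$ be the number of pairs in $F$ with first coordinate $i$. The probability that $U$ avoids $F$ is

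$$\prod_i(1-\nu_i/r)^{dr}\le\exp\Big(-d\sum_i\nu_i\Big)=\exp(-d^2r).$$

The number of choices of $U$ and $F$ is

$$\binom{gdr}{dr}\binom{wr}{dr}\le(eg)^{dr}(ew/d)^{dr}<(en)^{2dr}\le\exp(d^2r).$$

So the probability of failure is less than one, and a suitable list exists.

*Step 2: The game.* There are a referee, $h$ counters, $w$ workers and $gd$ examiners, making $n$ players.

Each worker has a lock with $k$ ordinary and $r$ special actions. Since $m^h\ge nm^2\ge wkr$, we can assign distinct counter profiles $\lambda(i,x,l)$, called *labels*, to all triples of a worker $i$, a special action $x$ and an index $l\le k$. Worker $i$'s key $Q(x,l)$ is the event that the counters play $\lambda(i,x,l)$.

Say that a test $\tau$ is *played* when each worker $i$ takes her special action number $\tau_i$. Divide the list among the examiners, $r$ entries to each. An examiner has a lock with the single special action Pass. For each distinct test assigned to her she has one ordinary action and one key, namely the event that this test is played. She thus has at most $r+1\le m$ actions.

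The referee's event is that all examiners pass. At $a^*$ she plays Out, the examiners pass, and the other players take arbitrary fixed actions.

An inclusive set that allows In allows all counter profiles. By LEMMA 6 it allows all special actions of the workers. Being a product set, it then allows every test, hence every Pass, hence Out. Therefore $M=\{a^*\}$.

*Step 3: Counting labels.* Take a $\rho$-chain to $a^*$ from a profile with In and no special actions. At some date $u$ before the first Out, all examiners pass. By LEMMA 6, every entry of the list is played at one of the dates $u-\rho,\dots,u-1$.

Divide these dates into at most $g$ intervals, each of length at most $\lceil\rho/g\rceil$. In one interval at least $dr$ entries are played. By Step 1, more than $(w-d)r$ distinct pairs of a worker and a special action occur in it.

By LEMMA 6 again, each of these actions is preceded within $\rho$ periods by all $k$ of its labels. Hence more than $(w-d)kr$ distinct labels occur within at most $\rho+\lceil\rho/g\rceil-1$ consecutive dates. Only one label can occur at each date, so

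$$\rho(1+1/g)>(w-d)kr.$$

It follows that $\rho>(w-d-n/g)\,kr$. Finally, $kr=\lfloor m^2/4\rfloor$, and

$$n-(w-d-n/g)=gd+n/g+d+h+1\le2\sqrt{nd}+2d+h+1.$$

The right-hand side is at most $C\sqrt{n\ln n}$ for an absolute constant $C$. ∎

---

¹ The order of Hurkens' bound is quoted from memory. No proof in this paper depends on it.
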